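# Misalignment Matters: Pre-Training on Unrelated Data Removes Harmful Overfitting in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jhunjhunwala et al. (2025) explain the value of pre-training in federated learning through the alignment of CNN filters with the downstream signal. Their explanation needs a related pre-training task, and it applies only above the signal-to-noise threshold that separates benign from harmful overfitting. We ask what pre-training does to the alignment of the filters with the downstream *noise*. In the same model, we prove that pre-training gathers the filters of each class into a cone, even when it is run on pure noise with random labels. Some downstream noise patches then activate no filter of their class and cannot be memorized. As a result, FedAvg reaches exponentially small test error throughout the harmful overfitting region, down to any inverse-polynomial signal strength. This holds for every partition of the data and any polynomial number of local steps. For $n$ downstream samples and a sufficiently large pre-training set, pure noise suffices up to width $n^{4/5-o(1)}$. For an unrelated pre-training task with a strong signal, we find a sharp transition at width $n^{\kappa^2}$, where $\kappa$ is an explicit function of the pre-training time.

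## 1 Introduction

Federated learning (FL) trains a shared model on data held by many clients, most often with FedAvg (McMahan et al., 2017). In practice the outcome depends strongly on whether the initial model is pre-trained (H.-Y. Chen et al., 2023; Nguyen et al., 2023).

Jhunjhunwala et al. (2025) study this dependence for a two-layer ReLU convolutional neural network (CNN) whose inputs have one signal patch and one noise patch. They call a filter *aligned* if it initially has the correct sign on the signal, and their test error bound improves with the number of aligned filters. Pre-training on a nearby signal aligns all of them. The bound requires $\mathrm{SNR}^2\gtrsim 1/\sqrt{nd}$, where $n$ is the sample size and $d$ the patch dimension. Below this threshold, they and Kou et al. (2023) show that training from a Gaussian initialization has test error at least $0.1$.

Both analyses use a second kind of alignment: every noise patch initially activates a constant fraction of the filters of its class, so every datapoint can be memorized. This is true for independent Gaussian filters. Pre-trained filters are not independent, which raises our question:

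> *How does pre-training change the alignment of filters with the noise, and can this change where harmful overfitting occurs?*

**Our contributions.** We work with wide networks, having $m$ filters per class with $m/\log n\to\infty$, and with pre-training data that contain none of the downstream signal.

1. We show that in the weak-signal regime the test error of FedAvg is decided by noise alignment (Theorems 1 and 2). The initial signs of the filters on the signal play no part in this criterion.
2. We prove that gradient descent from a small initialization brings all filters of a class within angle $\arccos(2/3)+o(1)$ of a common axis, even if the data contain no signal (Theorem 3).
3. We deduce that such pre-training removes harmful overfitting, and we determine the resulting test error exponent up to logarithmic factors (Theorem 4). The bounds do not depend on the downstream SNR, the heterogeneity or the number of local steps.
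4. For pre-training with a strong unrelated signal, we determine how much pre-training is necessary and sufficient (Theorem 5).

**Related Work.** The signal-noise decomposition is due to Cao et al. (2022). It was extended to ReLU by Kou et al. (2023) and to FedAvg under label heterogeneity by Jhunjhunwala et al. (2025). Earlier guarantees for pre-training in this model draw their benefit from signal shared by the two tasks (Zhang and Cao, 2024; Jhunjhunwala et al., 2025; Yuan et al., 2025). Yuan et al. also state that, without shared signal, the test error remains at least $0.1$ in the harmful region. Section 3.5 shows that this statement fails when all filters are transferred.

Two works are closest in mechanism. Z. Chen et al. (2023) pass the overfitting threshold by changing the optimizer: sharpness-aware minimization switches off filters on noise patches. Boursier and Flammarion (2025) show, for regression with $n$ much larger than $d$, that clustering of neurons prevents interpolation and improves generalization. In our setting the optimizer is unchanged, the network interpolates, and the clustering comes from a different dataset. Appendix A gives further credits.

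## 2 Problem Setup

We use the model of Jhunjhunwala et al. (2025), rescaled so that the noise variance is $1$. All parameters may depend on $n$, and $n\to\infty$. A quantity is *polynomial* if it is at most $n^{C}$ for a fixed $C$. We write $a\ll b$ if $a\le n^{-c}b$ for a fixed $c>0$. Constants may depend on these exponents. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $\Phi$ is the standard normal distribution function.

**Data-Generation Model.** Fix a nonzero $\mu\in\mathbb R^d$ and let $\Pi$ be the projection onto $\mu^\perp$. The label $y$ is uniform on $\{\pm1\}$. The input $x$ consists of the patches $y\mu$ and $\xi\sim\mathcal N(0,\Pi)$ in random order, with $\xi$ independent of $y$. Put $\mathrm{SNR}=\|\mu\|/\sqrt d$.

**Data Heterogeneity.** We draw $n$ independent datapoints and let $D_j=\{i:y_i=j\}$. They are split into client sets $I_1,\dots,I_K$ of size $N=n/K$. The split is arbitrary and may depend on the data. In particular, a client may hold only one class.

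**Two-Layer CNN.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, the network is
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\big[\sigma(\langle w_{j,r},y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$

**FL Training and Test Objectives.** Let $\ell(z)=\log(1+e^{-z})$. The local and global losses are
$$L_k(W)=\frac1N\sum_{i\in I_k}\ell(y_if(W,x_i)),\qquad L=\frac1K\sum_{k}L_k.$$
The test error is $L^{0\text{-}1}(W)=\mathbb P(y\ne\operatorname{sign}f(W,x))$.

**The FedAvg Algorithm.** In round $t$, client $k$ starts at $W^{(t)}$ and takes $\tau$ gradient steps of size $\eta$ on $L_k$. The average of the $K$ results is $W^{(t+1)}$. The case $K=\tau=1$ is centralized gradient descent.

**Pre-Training.** We draw $n'$ further independent datapoints from the same model with signal $\mu'$. We allow $\mu'=0$, in which case the data are standard Gaussian noise with random labels. Starting from independent filters $w^{\rm init}_{j,r}\sim\mathcal N(0,\sigma_0^2I)$, we take $T'$ centralized gradient steps of size $\eta'$. The result is $W^{(0)}$. Define
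$$\gamma=\frac{n'\|\mu'\|^2}{d},\qquad n_{\rm eff}=\frac{n'}{1+\gamma}.$$
Pre-training mostly memorizes noise when $\gamma$ is small, and mostly learns $\mu'$ when $\gamma$ is large.

## 3 Main Results

We first treat FedAvg from a general initialization, and then study the initialization that pre-training produces.

### 3.1 Noise Alignment at Initialization

Set $\omega=nm\log^2 n/\sqrt d$. This quantity will bound how far the other datapoints can move the response of a filter to a given noise patch.

**Definition 1.** Datapoint $i$ is *hidden* if $\langle w^{(0)}_{y_i,r},\xi_i\rangle<-\omega$ for every $r$. It is *exposed* if $\langle w^{(0)}_{y_i,r},\xi_i\rangle>\omega$ for some $r$.

Following Jhunjhunwala et al., filter $(j,r)$ is *signal-aligned* if $\langle w_{j,r},j\mu\rangle\ge0$.

### 3.2 Signal-Noise Decomposition of the Filters

Every global or local iterate has the form
$$w_{j,r}=w^{(0)}_{j,r}+j\big(a_{j,r}-a^{(0)}_{j,r}\big)\frac{\mu}{\|\mu\|^2}+\sum_{i=1}^n\rho_{j,r,i}\frac{\xi_i}{\|\xi_i\|^2},\qquad a_{j,r}=\langle w_{j,r},j\mu\rangle. \tag{1}$$
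We measure signal learning and noise memorization by
$$G_j=\frac1m\sum_r\sigma(a_{j,r}),\qquad P_i=\frac1m\sum_r\rho_{y_i,r,i}.$$
The margin of datapoint $i$ stays within $1$ of $G_{y_i}+P_i$. When the signal is weak, an exposed point is fitted through $P_i$ long before $G_{y_i}$ grows. A hidden point keeps $P_i=0$, so its loss stays large until the signal has been learned.

### 3.3 Training Loss Convergence and Test Error Guarantee

Let $\bar w=\frac1m\sum_{j,r}jw_{j,r}$, and define
$$S=\max_{j,r}\|\Pi w^{(0)}_{j,r}\|,\qquad \bar S=\|\Pi\bar w^{(0)}\|,\qquad \beta=\max_{j,r}|a^{(0)}_{j,r}|.$$

**Condition 1.** Let $\epsilon$ be the target loss and $T^*$ the maximum number of rounds.

- **(C1)** $m,d,\tau,T^*,1/\epsilon,1/\eta$ and $1/\mathrm{SNR}$ are polynomial, and $\epsilon\le n^{-2}$.
- **(C2)** The signal is weak: $\mathrm{SNR}^2\le1/\sqrt d$.
- **(C3)** $\eta\le 1/(2d)$.
- **(C4)** $W^{(0)}$ is independent of the training set, $\beta\ll1/n$, $S\ll1$ and $\bar S\gg\omega+\beta$.

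The range in (C2) contains the harmful region $\mathrm{SNR}^2\lesssim1/\sqrt{nd}$. The step size need not shrink with $\tau$. We will prove (C4) for pre-trained models.

**Theorem 1 (Training Loss Convergence).** *Under Condition 1, the following holds w.h.p. for every partition. Suppose that each class has a hidden datapoint, or that each class has a signal-aligned filter at initialization. Then $L(W^{(t)})\le\epsilon$ for all $T_\epsilon\le t\le T^*$, where*
$$T_\epsilon=C\Big(K+\frac{nm^2}{\eta\tau\|\mu\|^2\epsilon}\Big)\log\frac\tau\epsilon$$
*and $C$ is an absolute constant.*

The number $T_\epsilon$ is polynomial, so we may take $T^*\ge T_\epsilon$. A weak signal costs time through the factor $\|\mu\|^{-2}$. Local steps reduce this cost by a factor of $\tau$, up to the logarithm.

**Theorem 2 (Test Error Bound).** *Under Condition 1, the following holds w.h.p. for every partition and every $t\le T^*$.*

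1. *If each class has a hidden datapoint and $L(W^{(t)})\le n^{-2}$, then*
$$\exp\Big(-\frac{C\log^2n}{\bar S^2}\Big)\le L^{0\text{-}1}(W^{(t)})\le\exp\Big(-\frac{\log^2n}{9S^2}\Big).$$
2. *If every datapoint is exposed, then $L^{0\text{-}1}(W^{(t)})\ge\frac14-o(1)$.*

**Signal alignment does not decide the outcome.** Changing the signs of the $a^{(0)}_{j,r}$ affects neither (C4) nor Definition 1. Part 1 therefore holds even if every filter starts misaligned with the signal, and part 2 holds even if every filter starts aligned.

### 3.4 Impact of Pre-Training on Filter Geometry

**Condition 2.** (C1)–(C3) hold, together with the following.

- **(P1)** The tasks are unrelated: $\langle\mu',\mu\rangle=0$.
- **(P2)** $n_{\rm eff}\gg(nm)^2$, $d\gg n'^2$ and $m/\log n\to\infty$.
- **(P3)** $\eta'\le1/d$, and $T'$ is polynomial with $T'\ge22\,mn_{\rm eff}/(\eta'd)$.
- **(P4)** $0<\sigma_0\le\sqrt{n_{\rm eff}}\,\log^2n/d$.

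The first part of (P2) asks for much more pre-training data than downstream data. For bounded $\gamma$, the lower bound on $T'$ has the order of the first training stage in Jhunjhunwala et al.

**Theorem 3 (Filters Gather in a Cone).** *Assume Condition 2 and $\sigma_0=o(\sqrt{n_{\rm eff}}/d)$. W.h.p., for each $j$ there is a vector $c_j$ that makes an angle at most $\varphi<\pi/2$ with every $w^{(0)}_{j,r}$, where*
$$\tan^2\varphi\le\min\{5/4,\ 2/\gamma\}+o(1).$$

The filters start nearly orthogonal. When $\mu'=0$, they become correlated because they memorize overlapping sets of noise patches. Activations can switch on during pre-training in a way that is hard to track. The proof avoids tracking them by using an inequality that holds however these switches occur.

### 3.5 Impact of Pre-Training on Federated Learning

If $m$ filters lie in a cone of half-angle $\varphi$, a fresh noise patch is misaligned with all of them with probability at least $m^{-\tan^2\varphi-o(1)}$. This is only polynomially small in the width, so hidden datapoints appear in wide networks.

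**Theorem 4 (Unrelated Pre-Training Removes Harmful Overfitting).** *Assume Condition 2 and $\sigma_0=o(\sqrt{n_{\rm eff}}/d)$. Suppose $\gamma\ge\gamma_0$ and $m\le n^p$ for constants $\gamma_0\ge0$ and $p<\max\{4/5,\gamma_0/2\}$. Then w.h.p., for every partition and all $T_\epsilon\le t\le T^*$, we have $L(W^{(t)})\le\epsilon$ and*
$$\exp\Big(-\frac{Cd\log^2n}{n_{\rm eff}}\Big)\le L^{0\text{-}1}(W^{(t)})\le\exp\Big(-\frac{cd}{n_{\rm eff}}\Big). \tag{2}$$

Since $n_{\rm eff}\le\sqrt d$, the test error is at most $e^{-c\sqrt d}$. The case $\gamma_0=0$ covers pure noise, and a large constant $\gamma_0$ covers any polynomial width.

**Example.** Take $m=\lceil\log^2n\rceil$, $n'=n^3$, $d=n^7$, $\|\mu\|^2=\|\mu'\|^2=n$, $\sigma_0=1/d$, $\eta=\eta'=d^{-2}$, and bounded $K$ and $\tau$. Then $\mathrm{SNR}^2=n^{-6}$, far below the threshold $1/\sqrt{nd}=n^{-4}$. From the Gaussian initialization, the test error is at least $0.1$ (Jhunjhunwala et al., 2025, Theorem 2). After pre-training on the orthogonal signal $\mu'$, it is at most $e^{-cn^4}$ at every $t\le T^*$ with training loss at most $n^{-2}$.

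With $K=\tau=1$, this example also satisfies the hypotheses of the $0.1$ lower bound in the parameter transfer theorem of Yuan et al. (2025), with no shared signal and inheritance ratio $1$. That bound therefore needs an additional hypothesis. We make no claim about partial inheritance.

When the pre-training signal is strong, we can locate the transition exactly.

**Theorem 5 (Sharp Threshold).** *Assume Condition 2 and $\gamma\gg1$. Let $\Gamma>0$ solve*
$$\Gamma+e^\Gamma-1=\frac{\eta'\|\mu'\|^2T'}{2m},$$
*and suppose that*
$$\frac{\Gamma}{\sigma_0\sqrt d\,\|\mu'\|}\to\kappa\in(0,\infty),\qquad\frac{\log m}{\log n}\to p\in(0,\infty),\qquad p\ne\kappa^2.$$
*Then w.h.p., for every partition and all $T_\epsilon\le t\le T^*$, we have $L(W^{(t)})\le\epsilon$, and:*

1. *If $p<\kappa^2$, the test error satisfies (2).*
2. *If $p>\kappa^2$, the test error is at least $\frac14-o(1)$.*

Up to a factor $1+o(1)$, $\Gamma$ is the margin reached on the pre-training task. Downstream learning succeeds when this margin exceeds $\sigma_0\sqrt d\,\|\mu'\|\sqrt{\log m/\log n}$ by any fixed factor, and fails when it falls short by any fixed factor.

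**Benefit of collaboration.** Suppose $N=n^\alpha$ with $0<\alpha\kappa^2<p<\kappa^2$. Theorem 5, applied with $N$ in place of $n$, shows that a client fine-tuning alone on $N$ independent datapoints overfits harmfully. FedAvg succeeds, because it needs only one hidden point per class anywhere in the federation.

## 4 Conclusion and Future Work

In this model, pre-training can help without transferring any downstream signal. It correlates the filters, which makes some downstream noise impossible to memorize and forces FedAvg to learn the signal.

Our results are asymptotic, and we report no experiments. They rely on the ReLU being flat on negative inputs and on the noise being orthogonal to the signal. We have not optimized the polynomial requirements in (P2), and we do not know the optimal width exponent for pure-noise pre-training. Label noise and a trainable second layer are also left open.

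## References

- Boursier, E. and Flammarion, N. Simplicity bias and optimization threshold in two-layer ReLU networks. *ICML*, 2025. arXiv:2410.02348.
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- Chatterji, N. and Long, P. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- Chen, H.-Y., Tu, C.-H., Li, Z., Shen, H.-W., and Chao, W.-L. On the importance and applicability of pre-training for federated learning. *ICLR*, 2023.
- Chen, Z., Zhang, J., Kou, Y., Chen, X., Hsieh, C.-J., and Gu, Q. Why does sharpness-aware minimization generalize better than SGD? *NeurIPS*, 2023.
- Jhunjhunwala, D., Sharma, P., Xu, Z., and Joshi, G. Initialization matters: Unraveling the impact of pre-training on federated learning. arXiv:2502.08024, 2025.
- Kou, Y., Chen, Z., Chen, Y., and Gu, Q. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.
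- Maennel, H., Bousquet, O., and Gelly, S. Gradient descent quantizes ReLU network features. arXiv preprint, 2018.
- Maennel, H. et al. What do neural networks learn when trained with random labels? *NeurIPS*, 2020.
- McMahan, B. et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Meng, X., Zou, D., and Cao, Y. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. *ICML*, 2024.
- Nguyen, J., Wang, J., Malik, K., Sanjabi, M., and Rabbat, M. Where to begin? On the impact of pre-training and initialization in federated learning. *ICLR*, 2023.
- Yu, Y. and Guth, F. Localizing transfer between memorization tasks. arXiv:2610.00771, 2026.
- Yuan, H., Meng, X., et al. Towards understanding feature learning in parameter transfer. arXiv:2509.22056, 2025.
- Zhang, H. and Cao, Y. Understanding the benefits of SimCLR pre-training in two-layer convolutional neural networks. arXiv:2409.18685, 2024.

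## A Additional Related Work

**Pre-Training with Random Labels.** Maennel et al. (2020) show that random-label pre-training can speed up later training, and relate this to alignment with the data covariance. Yu and Guth (2026) study transfer from random labels and random pixels empirically. Our result concerns test error, and it holds for isotropic pre-training inputs.

**Techniques.** Concentration of ReLU neurons in a few directions was described by Maennel et al. (2018). Lemma 5 below adapts the loss-balancing arguments of Chatterji and Long (2021) and Kou et al. (2023). We balance ratios of cumulative loss derivatives, which gives the constant $2$ needed for Theorem 3. Tracking margins through $x+e^x$, as in Appendix F, follows Meng et al. (2024).

## B Theory Notation and Preliminaries

At any iterate, write
$$z_{j,r,i}=\langle w_{j,r},\xi_i\rangle,\qquad u_i=y_if(W,x_i),\qquad g_i=-\ell'(u_i)=\frac1{1+e^{u_i}}.$$
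Let $\zeta=\eta\|\mu\|^2/(Nm)$ and $\nu_i=\eta\|\xi_i\|^2/(Nm)$. A local step at client $k$ changes the coefficients in (1) by
$$\Delta a_{j,r}=\zeta\sum_{i\in I_k}g_i\mathbf 1\{jy_ia_{j,r}\ge0\},\qquad \Delta\rho_{j,r,i}=jy_i\nu_ig_i\mathbf 1\{z_{j,r,i}\ge0,\ i\in I_k\}. \tag{3}$$
The server averages the coefficients. Hence $a_{j,r}$ and $\rho_{y_i,r,i}$ are nondecreasing, both along local steps and along the global models, while $\rho_{-y_i,r,i}$ is nonincreasing. In particular, $a_{j,r}\ge-\beta$ always.

Let $\Lambda_i^{(t)}$ be $1/K$ times the sum of $g_i$ over the local steps of the client holding $i$ in rounds $0,\dots,t-1$.

Since $\bar S\le2S$, (C4) gives $\omega\ll S\ll1$. Gaussian tail bounds and a union bound show that w.h.p.
$$\|\xi_i\|^2=(1+o(1))d,\qquad|\langle\xi_i,\xi_l\rangle|\le C\sqrt{d\log n}\quad(i\ne l),\qquad|z^{(0)}_{j,r,i}|\le\tfrac14, \tag{4}$$
uniformly in all indices. Appendices C and D are deterministic given (4), and assume that $n$ is large. By (C2) and (C3), $\nu_i\le1$ and $N\zeta\le d^{-1/2}$.

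## C Training Error Convergence of FedAvg

**Proof Sketch.** We first bound the coefficients, and deduce that hidden and exposed points keep their status. We then show that hidden points align the filters with the signal. Finally, one aligned filter per class is enough to drive the loss to $\epsilon$.

### C.1 Bounding the Coefficients

**Lemma 1.** *For $t\le T^*$, every global or local iterate of the first $t$ rounds satisfies:*

- *(a) $P_i\le\log(1+6\tau T^*)$ and $\rho_{-y_i,r,i}\ge-2$;*
- *(b) $|z_{j,r,i}-z^{(0)}_{j,r,i}-\rho_{j,r,i}|\le\omega$ and $\|\Pi(w_{j,r}-w^{(0)}_{j,r})\|\le\omega$;*
- *(c) $|u_i-G_{y_i}-P_i|\le1$;*
- *(d) $e^{G_j}\le15(1+N\zeta\tau t)$.*

*Moreover,*
$$G_j(W^{(t)})\le\beta+d^{-1/2}+\zeta\sum_{i\in D_j}\Lambda^{(t)}_i. \tag{5}$$

*Proof.* Suppose (a) holds at some iterate. Then every $|\rho_{j,r,i}|$ is $O(m\log n)$. By (1) and (4), both quantities in (b) are $O(nm\log^{3/2}n/\sqrt d)$, which proves (b) at that iterate. It follows that
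$$|\sigma(z_{y_i,r,i})-\rho_{y_i,r,i}|\le\tfrac14+\omega,\qquad\sigma(z_{-y_i,r,i})\le\tfrac14+\omega.$$
The response of filter $(-y_i,r)$ to the signal patch is $\sigma(-a_{-y_i,r})\le\beta$. These three bounds give (c) at that iterate.

We now prove (a) by induction over the iterates, using $e^x-1\le2x$ on $[0,1]$. By (c), a local step raises $P_i$ by at most $\min\{1,e^{1-P_i}\}$. It therefore raises $e^{P_i}$ by at most $2e<6$. The coefficient $\rho_{-y_i,r,i}$ moves only if $z_{-y_i,r,i}\ge0$, which by (b) requires $\rho_{-y_i,r,i}\ge-\frac14-\omega$. It then falls by at most $1$. Averaging preserves both bounds, so (a) follows.

For (d), put $b=\beta+d^{-1/2}$ and $\tilde G_j=\frac1m\sum_r\max\{a_{j,r},b\}$. Then $G_j\le\tilde G_j\le G_j+b$, and initially $\tilde G_j=b$. A filter with $a_{j,r}\le0$ has $a_{j,r}\le N\zeta\le b$ after one step, so its term does not change. A filter with $a_{j,r}>0$ is moved only by class $j$. Hence a local step satisfies
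$$\Delta\tilde G_j\le\zeta\sum_{i\in I_k\cap D_j}g_i\le N\zeta\min\{1,e^{2-\tilde G_j}\}.$$
Since $\tilde G_j$ is convex in $W$, its value at the averaged model is at most the average of its local values. The first inequality now gives (5). The second shows that $e^{\tilde G_j}$ grows by at most $2e^2N\zeta$ per step, which gives (d). ∎

**Lemma 2.** *Up to round $T^*$, a hidden point has $P_i=0$, and an exposed point has $\nu_i\Lambda^{(t)}_i=O(m\log n)$.*

*Proof.* Let $i$ be hidden. As long as $\rho_{y_i,r,i}=0$, Lemma 1(b) gives $z_{y_i,r,i}<0$. By (3), the coefficient therefore stays zero.

Let $i$ be exposed through filter $r$. Lemma 1(b) gives $z_{y_i,r,i}>0$ at every iterate. At $W^{(t)}$ we thus have $\nu_i\Lambda_i^{(t)}=\rho_{y_i,r,i}\le mP_i$, and Lemma 1(a) applies. ∎

### C.2 First Stage of Training

**Lemma 3.** *Let $T_0=\lceil(N\zeta\tau)^{-1}+2K\log\tau+6K\rceil\le T^*$. If class $-j$ has a hidden point, then all filters of class $j$ are signal-aligned from round $T_0$ on.*

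*Proof.* Let $i$ be the hidden point. By Lemma 1(c,d), Lemma 2 and $N\zeta\tau T_0\ge1$, throughout the first $T_0$ rounds we have
$$g_i\ge g_*:=\frac1{100N\zeta\tau T_0}.$$
Suppose such a round starts with $x=-a_{j,r}>0$. At the client holding $i$, each step taken while $a_{j,r}<0$ raises $a_{j,r}$ by at least $\zeta g_*$. No client lowers it. So the round reduces $x$ by at least
$$\tfrac1K\max\{\zeta g_*,\ \min\{x,\tau\zeta g_*\}\}.$$
Initially $x\le\beta$. We count the rounds in three ranges.

- At most $1+K\beta/(\tau\zeta g_*)=1+100n\beta T_0\le1+T_0/2$ rounds start with $x\ge\tau\zeta g_*$.
- At most $1+K\log\tau$ rounds start with $\zeta g_*\le x<\tau\zeta g_*$, since each multiplies $x$ by at most $1-1/K$.
- At most $K$ rounds start with $0<x<\zeta g_*$.

The total is at most $T_0$. Alignment then persists because $a_{j,r}$ is nondecreasing. ∎

### C.3 Second Stage of Training and Proof of Theorem 1

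Under either hypothesis, each class has a signal-aligned filter from round $T_0$ on. Fix $i$, and put
$$\Psi_i=P_i+\frac1m\sum_ra_{y_i,r},\qquad M=\log(1/\epsilon)+2.$$
The quantity $\Psi_i$ is linear in the coefficients, is at least $-\beta$, and is not lowered by any local step. Lemma 1(c) gives $|u_i-\Psi_i|\le2$.

Consider a round $t\ge T_0$ that starts with $\Psi_i<M$. While $\Psi_i\le M+1$ at the client holding $i$, we have $g_i\ge e^{-M-4}$. Each such step raises $\Psi_i$ by at least $\zeta e^{-M-4}/m$ through the aligned filter. After averaging, the round raises $\Psi_i$ by at least
$$\frac1K\min\Big\{1,\frac{\tau\zeta e^{-M-4}}m\Big\}.$$
Hence $\Psi_i\ge M$ after $O\big(KM(1+m/(\tau\zeta\epsilon))\big)$ further rounds. From then on $\ell(u_i)\le e^{-u_i}\le\epsilon$. Substituting $K/\zeta=nm/(\eta\|\mu\|^2)$ and adding $T_0$ gives the stated $T_\epsilon$. ∎

## D Proof of Theorem 2

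### D.1 Test Error Upper Bound

If $L(W^{(t)})\le n^{-2}$, then $\ell(u_i)\le1/n$ for every $i$, so $u_i\ge\log n-1$. Applying Lemmas 1(c) and 2 to the hidden points gives $G_j\ge\log n-2$ for both $j$.

A test point with label $y$ can be misclassified only if
$$\frac1m\sum_r\sigma(\langle w_{-y,r},\xi\rangle)\ge G_y-\beta.$$
By Lemma 1(b), the left side is a $2S$-Lipschitz function of a standard Gaussian vector, with mean at most $2S$. Gaussian concentration bounds the probability by $\exp(-(\log n-3)^2/(8S^2))$. This implies the upper bound in part 1.

### D.2 Test Error Lower Bound

**Lemma 4.** *For any $W$ with $\Pi\bar w\neq0$, and $G=\max_jG_j$,*
$$L^{0\text{-}1}(W)\ge\tfrac12\,\Phi\big(-2G/\|\Pi\bar w\|\big).$$

*Proof.* Let $R(\xi)=\frac1m\sum_{j,r}j\sigma(\langle w_{j,r},\xi\rangle)$. The margin of a test point is at most $G+yR(\xi)$. As $y$ is uniform and independent of $\xi$, the error is at least $\frac12\mathbb P(|R(\xi)|>G)$.

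The identity $\sigma(z)-\sigma(-z)=z$ gives $R(\xi)-R(-\xi)=\langle\bar w,\xi\rangle$. By the symmetry of $\xi$,
$$2\,\mathbb P(|R(\xi)|>G)\ge\mathbb P(|\langle\bar w,\xi\rangle|>2G)=2\,\Phi\big(-2G/\|\Pi\bar w\|\big).\qquad∎$$

Lemma 1(b) gives $\|\Pi\bar w^{(t)}\|\ge\bar S-2\omega\ge\bar S/2$, and Lemma 1(d) gives $G=O(\log n)$. Lemma 4 then yields the lower bound in part 1.

If every point is exposed, then (5), Lemma 2 and $\zeta/\nu_i\le2\,\mathrm{SNR}^2$ give
$$G\le\beta+d^{-1/2}+O(\mathrm{SNR}^2\,nm\log n)\le\beta+\omega=o(\bar S).$$
Lemma 4 now gives part 2. ∎

## E Analysis of Pre-Training

Assume Condition 2. In Sections E.1–E.3, the symbols $\xi_i,y_i,D_j,u_i,g_i,z_{j,r,i}$ refer to the pre-training data, and $a_{j,r}=\langle w_{j,r},j\mu'\rangle$. Let $\hat\mu'=\mu'/\|\mu'\|$. If $\mu'=0$, all terms along $\hat\mu'$ are omitted.

It is convenient to normalize the noise coefficients by $d$:
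$$w_{j,r}=w^{\rm init}_{j,r}+j\,\frac{a_{j,r}-a^{\rm init}_{j,r}}{\|\mu'\|}\,\hat\mu'+\frac1d\sum_i\rho_{j,r,i}\,\xi_i.$$
With $\nu=\eta'd/(n'm)$, a gradient step gives
$$\Delta\rho_{j,r,i}=jy_i\nu g_i\mathbf 1\{z_{j,r,i}\ge0\},\qquad\Delta a_{j,r}=\frac{\gamma\nu}{n'}\sum_ig_i\mathbf 1\{jy_ia_{j,r}\ge0\}.$$
At step $t$, define
$$\lambda_i=\nu\sum_{s<t}g^{(s)}_i,\qquad v_i=(1+\gamma)\lambda_i,\qquad\Gamma_j=\frac\gamma{n'}\sum_{i\in D_j}\lambda_i,\qquad P_i=\frac1m\sum_r\rho_{y_i,r,i}.$$
Then $|\rho_{j,r,i}|\le\lambda_i$. One step raises $v_i$ by at most $(1+\gamma)\nu\le1/(mn_{\rm eff})\ll1$.

Gaussian tail bounds, Hoeffding's inequality and (P2) give the following w.h.p., uniformly in all indices.

- **(E1)** $\sum_l|\langle\xi_i,\xi_l\rangle/d-\mathbf 1\{i=l\}|\le\chi$, where $\chi=Cn'\sqrt{\log n/d}\ll1$.
- **(E2)** $\|w^{\rm init}_{j,r}\|=(1+o(1))\sigma_0\sqrt d$, $\ |z^{\rm init}_{j,r,i}|\le C\sigma_0\sqrt{d\log n}$, and $|a^{\rm init}_{j,r}|\le C\sigma_0\|\mu'\|\sqrt{\log n}$.
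- **(E3)** $|D_j|=(\frac12+o(1))n'$. Each $i$ has $z^{\rm init}_{y_i,r,i}\ge0$ for at least $m/(2+\iota)$ values of $r$, where $0\le\iota=o(1)$. Each $(j,r)$ has $z^{\rm init}_{j,r,i}\ge0$ for a fraction $\frac12+o(1)$ of the $i\in D_j$.

By (E1), the Gram matrix of the vectors $\xi_i/\sqrt d$ is within $\chi$ of the identity in operator norm, and
$$|z_{j,r,i}-z^{\rm init}_{j,r,i}-\rho_{j,r,i}|\le\chi\max_l\lambda_l. \tag{6}$$
Put $b'=\max_{j,r}|a^{\rm init}_{j,r}|+\gamma\nu$. We have $\|\mu'\|^2\le d/n_{\rm eff}$ and $(1+\gamma)\sqrt{n_{\rm eff}}\le n'\ll\sqrt d$. So (P4) and (E2) give
$$b'\ll1,\qquad(1+\gamma)|z^{\rm init}_{j,r,i}|\ll1. \tag{7}$$

### E.1 Balance of the Cumulative Loss Derivatives

**Lemma 5.** *At every step $t\le T'$,*
$$\lambda_i\le(2+\iota)\lambda_l\ \text{ if }y_i=y_l,\qquad\lambda_i\le10\lambda_l\ \text{ for all }i,l,\qquad v_i\le5\log(1+t). \tag{8}$$
*Moreover:*

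- *(a) $\rho_{y_i,r,i}=\lambda_i$ whenever $z^{\rm init}_{y_i,r,i}\ge0$;*
- *(b) $a_{j,r}=\Gamma_j+O(b')$;*
- *(c) $u_i=\Gamma_{y_i}+P_i+o(1)$.*

*At $t=T'$, every $v_i$ is at least $1$.*

*Proof.* The bounds (8) hold at $t=0$. Assume they hold up to step $t$. We derive (a)–(c) up to step $t$, and then (8) at step $t+1$.

*Proof of (a).* As long as $\rho_{y_i,r,i}=\lambda_i$, (6) and (8) give $z_{y_i,r,i}\ge(1-10\chi)\lambda_i\ge0$. So the equality persists at the next step.

*Proof of (b).* Let $t_1$ be the first step with $a_{j,r}>0$, or $t_1=t$ if there is none up to $t$. Then $|a_{j,r}^{(t_1)}|\le b'$. Before $t_1$, every point of class $-j$ contributes to $\Delta a_{j,r}$, so $\Gamma_{-j}^{(t_1)}\le2b'$. By (8) and (E3), $\Gamma_j^{(t_1)}\le11\Gamma_{-j}^{(t_1)}\le22b'$. Between $t_1$ and $t$, the increments of $a_{j,r}$ and $\Gamma_j$ coincide.

*Proof of (c).* By (6)–(8), $z_{j,r,i}=\rho_{j,r,i}+o(1)$. Since $\rho_{y_i,r,i}\ge0\ge\rho_{-y_i,r,i}$, the noise patch contributes $P_i+o(1)$ to $u_i$. By (b) and $\Gamma_{\pm1}\ge0$, the signal patch contributes $\Gamma_{y_i}+o(1)$.

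*Proof of (8).* By (a) and (E3), $\lambda_i/(2+\iota)\le P_i\le\lambda_i$. By (8) and (E3), $\gamma\lambda_i/5\le\Gamma_{y_i}\le2\gamma\lambda_i$. Hence
$$v_i/5-o(1)\le u_i\le2v_i+o(1). \tag{9}$$
Consider an inequality $\lambda_i\le Q\lambda_l$ from (8). If $g_i\le Qg_l$, the next step preserves it. Otherwise $u_l-u_i>\log Q$, because $g_i/g_l\le\max\{1,e^{u_l-u_i}\}$. There are then two cases.

- If $y_i=y_l$ and $Q=2+\iota$, then (c) gives $\lambda_l-\lambda_i/Q\ge\log2-o(1)$. So $Q\lambda_l-\lambda_i\ge1$.
- If $Q=10$, then (9) gives $2v_l-v_i/5\ge2$. So $10v_l-v_i\ge10$.

In both cases the slack exceeds the change in one step, so the inequality is preserved. Also, (9) gives $g_i\le2e^{-v_i/5}$, so one step raises $e^{v_i/5}$ by at most $1$. This completes the induction.

Finally, while $v_i<1$, (9) gives $u_i\le3$ and hence $g_i\ge1/22$. By (P3), $T'(1+\gamma)\nu\ge22$. Thus $v_i\ge1$ at step $T'$. ∎

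### E.2 Structure of the Pre-Trained Filters

Evaluate all quantities at step $T'$. Put
$$\lambda=\min_i\lambda_i,\qquad S_*=\lambda\sqrt{n'(1+\gamma)/d},\qquad A_j=\Gamma_j/\|\mu'\|,$$
with $A_j=0$ if $\mu'=0$. Lemma 5 gives
$$\sqrt{n_{\rm eff}/d}\le S_*\le C\log n\,\sqrt{n_{\rm eff}/d},\qquad A_j=\Theta\big(\lambda\sqrt{\gamma n'/d}\big). \tag{10}$$

**Lemma 6.** *We have $w^{(0)}_{j,r}=w^{\rm init}_{j,r}+x_{j,r}+e_{j,r}$, where*
$$x_{j,r}=jA_j\hat\mu'+\frac1d\sum_{i\in D_j}\rho_{j,r,i}\,\xi_i,\qquad\|x_{j,r}\|=\Theta(S_*),\qquad\|e_{j,r}\|\ll S_*.$$

*Proof.* By Lemma 5(a), (8) and (E3), $\sum_{i\in D_j}\rho_{j,r,i}^2=\Theta(n'\lambda^2)$. With (E1) and (10), this gives the norm of $x_{j,r}$.

The remainder $e_{j,r}$ has a signal part and a noise part. By Lemma 5(b), the signal part has norm
$$O(b'/\|\mu'\|)=O\big(\sigma_0\sqrt{\log n}+\nu\sqrt{\gamma n'/d}\big)\ll S_*,$$
where we used (P4) and $\nu/\lambda\le(1+\gamma)\nu\ll1$.

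The noise part comes from $i\notin D_j$. Such a coefficient moves only when $z_{j,r,i}\ge0$. So (6)–(8) and $\lambda\ge1/(1+\gamma)$ give
$$|\rho_{j,r,i}|\le|z^{\rm init}_{j,r,i}|+10\chi\lambda+\nu\ll\lambda.$$
By (E1), the noise part has norm $\ll\lambda\sqrt{n'/d}\le S_*$. ∎

### E.3 Proof of Theorem 3

Fix $j$. Let $\underline\lambda=\min_{i\in D_j}\lambda_i$ and $B^2=\underline\lambda^2|D_j|/d$, and define
$$c_j=jA_j\hat\mu'+\frac{\underline\lambda}{d}\sum_{i\in D_j}\xi_i.$$
Then $\|c_j\|=\Theta(S_*)$. Fix $r$ and write $q_i=\rho_{j,r,i}/\underline\lambda$ for $i\in D_j$. By Lemma 5 and (E3), every $q_i$ lies in $[0,2+\iota]$, and a fraction at least $\frac12-o(1)$ of them lie in $[1,2+\iota]$.

The polynomial $q^2-3q+1$ is at most $1$ on $[0,3]$ and at most $-1+o(1)$ on $[1,2+\iota]$. Therefore
$$\sum_{i\in D_j}(q_i^2-3q_i+1)\le o(|D_j|).$$
Using (E1) and $\xi_i\perp\mu'$, we obtain
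$$\|x_{j,r}\|^2+\|c_j\|^2-3\langle x_{j,r},c_j\rangle\le-A_j^2+o(B^2)\le o(S_*^2).$$
Since $\|x_{j,r}\|^2+\|c_j\|^2\ge2\|x_{j,r}\|\|c_j\|$, the angle $\vartheta$ between $x_{j,r}$ and $c_j$ satisfies $\cos\vartheta\ge\frac23-o(1)$.

For the second bound, $|q_i-1|\le1+\iota$ gives $\|x_{j,r}-c_j\|^2\le(1+o(1))B^2$. Also $\Gamma_j\ge\gamma\underline\lambda|D_j|/n'$ gives $A_j^2\ge(\frac12-o(1))\gamma B^2$. Hence
$$\sin^2\vartheta\le\frac{\|x_{j,r}-c_j\|^2}{\|c_j\|^2}\le\frac{1+o(1)}{1+\gamma/2}.$$
Together, these give $\tan^2\vartheta\le\min\{5/4,2/\gamma\}+o(1)$.

Finally, $\sigma_0=o(\sqrt{n_{\rm eff}}/d)$ implies $\|w^{\rm init}_{j,r}\|=o(S_*)$. By Lemma 6, replacing $x_{j,r}$ by $w^{(0)}_{j,r}$ changes the angle by $o(1)$. ∎

## F Proofs of Theorems 4 and 5

### F.1 Preliminary Lemmas

The law of the pre-training run is invariant under rotations that fix $\mu'$, and $\mu\perp\mu'$. Let $V$ be any vector computed from the run equivariantly under these rotations. The standard tail bound for a coordinate of a uniform point on a sphere gives
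$$|\langle V,\mu\rangle|\le C\|V\|\,\|\mu\|\sqrt{\log n/d}. \tag{11}$$
This holds w.h.p. simultaneously for polynomially many such vectors.

**Lemma 7.** *Assume Condition 2 and $\sigma_0\sqrt d=O(S_*)$. Then w.h.p. $S=\Theta(S_*)$, $\bar S=\Theta(S_*)$, and (C4) holds.*

*Proof.* By Lemma 6, every filter has norm $O(S_*)$. By (11), applying $\Pi$ changes a filter by $o(S_*)$, and $\beta=O(S_*\mathrm{SNR}\sqrt{\log n})$.

The vector $\frac1m\sum_{j,r}jw^{\rm init}_{j,r}$ has norm $O(\sigma_0\sqrt{d/m})=o(S_*)$ w.h.p. In the notation of Appendix E, Lemma 6 therefore shows that $\bar w^{(0)}$ is within $o(S_*)$ of
$$(A_{+1}+A_{-1})\hat\mu'+\frac1d\sum_iy_iP_i\,\xi_i.$$
Since $P_i\ge\lambda/3$, this vector has norm $\Omega(S_*)$ by (E1) and (10). With $\bar S\le2S$, both norm claims follow.

By (P2) and (10), $\omega\ll S_*\ll1$. Also $\mathrm{SNR}\le d^{-1/4}\ll1/n$, so $\beta\ll S_*$ and $\beta\ll1/n$. ∎

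**Lemma 8.** *Let $w_1,\dots,w_m$ make angles at most $\varphi<\pi/2$ with a unit vector $e$, and suppose $\|w_r\|\cos\varphi\ge\omega$ for all $r$. For $Z\sim\mathcal N(0,I)$,*
$$\mathbb P\big(\langle w_r,Z\rangle<-\omega\text{ for all }r\big)\ge\tfrac12\,\Phi\big(-1-\tan\varphi\sqrt{2\log2m}\big).$$
*For bounded $\tan\varphi$ and $m\to\infty$, the right side is $m^{-\tan^2\varphi-o(1)}$.*

*Proof.* Write $w_r=\alpha_re+w_r^\perp$, where $\alpha_r\ge\omega$ and $\|w^\perp_r\|\le\alpha_r\tan\varphi$. By a union bound, with probability at least $\frac12$,
$$\langle w_r^\perp,Z\rangle\le\alpha_r\tan\varphi\sqrt{2\log2m}\quad\text{for all }r.$$
This event is independent of the event $\langle e,Z\rangle<-1-\tan\varphi\sqrt{2\log2m}$. When both occur, $\langle w_r,Z\rangle<-\alpha_r\le-\omega$ for all $r$. ∎

### F.2 Proof of Theorem 4

Condition on a pre-training run for which Theorem 3, Lemma 7 and (11) hold. A downstream noise patch is $\xi=\Pi Z$, so $\langle w^{(0)}_{j,r},\xi\rangle=\langle\Pi w^{(0)}_{j,r},Z\rangle$. By (11), the projected filters still satisfy the angle bound of Theorem 3. Their norms are $\Theta(S_*)\gg\omega$.

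Let $\theta=\min\{5/4,2/\gamma_0\}$, so that $p\theta<1$. By Lemma 8, each downstream datapoint is independently a hidden point of class $j$ with probability at least
$$m^{-\theta-o(1)}\ge n^{-p\theta-o(1)}.$$
Thus each class has a hidden point, except with probability at most $2\exp(-n^{1-p\theta-o(1)})$. Theorem 1 and part 1 of Theorem 2 now apply. Substituting Lemma 7 and (10) gives (2). ∎

### F.3 Proof of Theorem 5

**The pre-trained filters.** We use the notation of Appendix E for this step. Since $\gamma\gg1$, (8) gives $P_i\le v_i/(1+\gamma)=o(1)$. By Lemma 5(c) and (E3), each pre-training step satisfies
$$\Delta\Gamma_j=(1+o(1))\frac{\gamma\nu}{2(1+e^{\Gamma_j})}=o(1).$$
Let $\psi(x)=x+e^x-1$. Each step raises $\psi(\Gamma_j)$ by $(1+o(1))\gamma\nu/2$, uniformly over the steps. Since $\gamma\nu=\eta'\|\mu'\|^2/m$, we get $\psi(\Gamma_j)=(1+o(1))\psi(\Gamma)$ at step $T'$. The function $\psi$ is increasing and convex with $\psi(0)=0$, so $\Gamma_j=(1+o(1))\Gamma$.

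Put $S_0=\sigma_0\sqrt d$. Then $A_j=(\kappa+o(1))S_0$, and (10) gives $S_*=\Theta(S_0)$. In particular, Lemma 7 applies. The noise part of $x_{j,r}$ has norm $O(S_*/\sqrt\gamma)$, so Lemma 6 becomes
$$w^{(0)}_{j,r}=w^{\rm init}_{j,r}+jA_j\hat\mu'+e'_{j,r},\qquad\|e'_{j,r}\|\ll S_0. \tag{12}$$

**Case 1: $p<\kappa^2$.** By (E2), (11) and (12), each $\Pi w^{(0)}_{j,r}$ makes an acute angle with $j\hat\mu'$ whose tangent is $1/\kappa+o(1)$. By Lemma 8, each downstream datapoint is a hidden point of class $j$ with probability at least $n^{-p/\kappa^2-o(1)}$. The proof concludes as in Section F.2.

**Case 2: $p>\kappa^2$.** From here on, $(\xi_i,y_i)$ are the downstream data. Fix $p_1\in(\kappa^2,p)$. The following three statements hold w.h.p. for all $i\le n$.

- $|\langle\hat\mu',\xi_i\rangle|\le\sqrt{2\log n}$, since $n\,\Phi(-\sqrt{2\log n})\to0$.
- $\max_{j,r}|\langle e'_{j,r},\xi_i\rangle|=o(S_0)$, since $e'_{j,r}$ is independent of $\xi_i$ and $\|e'_{j,r}\|\ll S_0$.
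- $\max_r\langle w^{\rm init}_{y_i,r},\xi_i\rangle\ge\sigma_0\|\xi_i\|\sqrt{2p_1\log n}$. Indeed, given $(\xi_i,y_i)$, these are $m$ independent centered Gaussians. The failure probability is at most $\exp(-m\,\Phi(-\sqrt{2p_1\log n}))=\exp(-n^{p-p_1+o(1)})$.

Combining them with (12) gives
$$\max_r\langle w^{(0)}_{y_i,r},\xi_i\rangle\ge S_0\sqrt{2\log n}\,\big(\sqrt{p_1}-\kappa-o(1)\big)>\omega.$$
Every datapoint is therefore exposed, and part 2 of Theorem 2 gives test error at least $\frac14-o(1)$.

It remains to check convergence of the training loss. By (11) and (12),
$$\langle w^{(0)}_{j,r},j\mu\rangle=\langle w^{\rm init}_{j,r},j\mu\rangle+o(\sigma_0\|\mu\|).$$
Since $m\to\infty$, w.h.p. each class has a filter with $\langle w^{\rm init}_{j,r},j\mu\rangle\ge\sigma_0\|\mu\|$. That filter is signal-aligned in $W^{(0)}$, so Theorem 1 applies. ∎
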